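# TOTAL DUAL INTEGRALITY IMPLIES QUANTITATIVE LOCAL STRONG UNIMODULARITY

Claude

*Autonomous unpublished manuscript*

Consider a totally dual integral system with integral matrix that describes a full-dimensional polyhedron in $\mathbb R^n$. We prove that, at every vertex, an explicit proportion of the objective vectors have a unimodular optimal basis. The proportion depends only on $n$ and on the largest degree of a primitive facet normal at the vertex in a positive integral grading. If the determinant of the basis need only be bounded by a function of $n$, the proportion depends on $n$ alone.

*Key words:* Total dual integrality, Hilbert bases, unimodular covers, normal polytopes, lattice width.

## 1. Introduction

Gerards and Sebő [9] showed that a totally dual integral description of a full-dimensional polyhedron has a unimodular basis at each vertex. Their theorem gives no bound on the number of such bases, or on the share of objective functions for which one of them is optimal. We bound both quantities from below, in every dimension.

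Our terminology follows Schrijver [14] for polyhedra and Cassels [8] for the geometry of numbers.

Let $A$ be an integral matrix with $n\ge1$ columns and let $b$ be rational. The system $Ax\le b$ is *totally dual integral* (TDI) if $\min\{yb\mid yA=w,\ y\ge0\}$ has an integral optimal solution whenever $w$ is integral and the minimum exists. Suppose that $P:=\{x\mid Ax\le b\}$ is full-dimensional, and let $x_0$ be a vertex. The rows that are tight at $x_0$ form a matrix $A(x_0)$. They generate the pointed cone $C$ of all real objective vectors maximized at $x_0$.

A *basis at $x_0$* is a nonsingular $n\times n$ submatrix $B$ of $A(x_0)$. It is *unimodular* if $\det B=\pm1$. It is *optimal for $w$* if $wB^{-1}\ge0$; in that case $wB^{-1}$, extended by zeros, is an optimal basic dual solution. The system is *locally strongly unimodular* at $x_0$ if it has a unimodular basis there.

To speak of proportions we truncate $C$. A *degree* is a linear function $\ell$ that is positive on $C\setminus\{0\}$. Given $\ell$, put
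$$K:=\{w\in C\mid \ell(w)\le1\}.$$
Degrees with integer coefficients always exist. For such an *integral* degree, let $\Delta$ be the largest value of $\ell$ on the primitive integral vectors of the extreme rays of $C$. These vectors are the primitive outer normals of the facets through $x_0$. Set
$$N(n,\Delta):=(4n^4\Delta)^{2^{n+1}}.$$

**Theorem 1.** *Let $Ax\le b$ be TDI, with $A$ integral and $P$ full-dimensional. Let $x_0$ be a vertex, let $\ell$ be an integral degree, and put $N:=N(n,\Delta)$. Then $K$ contains a translate of $\frac1N K$ in which every vector has a unimodular optimal basis at $x_0$. Moreover, there are at least $n!\operatorname{vol}(K)/N^n$ unimodular bases at $x_0$.*

The theorem of Gerards and Sebő is the statement that this number of bases is not zero. Already for $\Delta=1$ and fixed $n\ge2$, the volume of $K$, the number of rows and the subdeterminants of $A$ can be arbitrarily large.

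The parameter $\Delta$ can be removed if we accept bounded determinants.

**Theorem 2.** *For every $n$ there is a number $D=D(n)$ with the following property. Let $Ax\le b$ be TDI, with $A$ integral and $P$ full-dimensional. Let $x_0$ be a vertex and let $\ell$ be any degree.*

(i) *The vectors of $K$ that have an optimal basis $B$ at $x_0$ with $|\det B|\le D$ form a set of volume at least $\operatorname{vol}(K)/D$.*

(ii) *Among the integral vectors of $tK$, the proportion having an integral basic optimal dual solution has lower limit at least $1/D^2$ as $t\to\infty$.*

The proofs are given in Sections 3 and 4.

Sebő [15] conjectured that *every* $w\in C$ has a unimodular optimal basis, and proved this for $n\le3$. Bruns and Gubeladze [5] refuted the conjecture for $n\ge6$. Theorems 1 and 2 show that a definite part of it survives in all dimensions. We know of no earlier bound on the covered proportion that holds in every dimension and is independent of the size of $A$.

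The closest positive results are the following. Gubeladze [10] proved that unimodular simplices cover a neighbourhood of the boundary of a very ample 3-polytope. Averkov, Hofscheier and Nill [2] found a unimodular simplex in every convex body of large lattice width. Bruns and Gubeladze [6], and with a linear bound Oertel and Wengiel [12], covered all of $C$ by unimodular cones with short generators, but these generators need not be rows of $A$.

Theorem 2(ii) also bears on the integer Carathéodory problem. For $n\ge 2$, each integral $w\in C$ is a non-negative integer combination of $2n-2$ rows of $A(x_0)$ [15]. For almost all $w$, $\lfloor 3n/2\rfloor$ rows suffice [1], whereas $n$ rows do not always suffice [7]. By Theorem 2, $n$ rows suffice for a proportion bounded below in terms of $n$ alone.

A lattice polytope $Q$ is *normal* if, for all $t\in\mathbb N$, each lattice point of $tQ$ is a sum of $t$ lattice points of $Q$. The case $\Delta=1$ gives the following.

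**Corollary.** *Let $Q\subset\mathbb R^d$ be a $d$-dimensional normal lattice polytope, and put $N:=N(d+1,1)$. The unimodular $d$-simplices in $Q$ cover a translate of $\frac1NQ$, and their number is at least $d!\operatorname{vol}(Q)/N^d$.*

**Remarks.** The count in Theorem 1 is best possible up to the factor $N^n$. Take $n\ge2$, $b=0$, the rows $e_1+je_2$ $(0\le j\le M)$ and $e_3,\dots,e_n$, and $\ell(w)=w_1+w_3+\dots+w_n$. Then $\Delta=1$, $n!\operatorname{vol}(K)=M$, and there are exactly $M$ unimodular bases.

The covered proportion in Theorem 1 can be exponentially small in $n$, even for $\Delta=1$. The six-dimensional cone of [5] has $\Delta=1$ and a covered proportion $\gamma<1$. Proportions of subcones may be computed with the measure $e^{-\ell(w)}dw$, so they multiply under direct sums. This gives examples with proportion $\gamma^{\lfloor n/6\rfloor}$.

Covering a neighbourhood of the boundary does not imply the Corollary. There are very ample 3-polytopes with eight lattice points and arbitrarily large volume [4].

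We do not know whether the dependence on $\Delta$ in Theorem 1 is necessary, or whether $N$ must be doubly exponential in $n$. The proof of Theorem 2 uses compactness and gives no explicit $D(n)$.

## 2. Hilbert bases

For the inductions we allow any lattice $\Lambda$ of full rank in an $n$-dimensional real space. Let $C$ be a full-dimensional pointed cone generated by finitely many lattice vectors. Let $\ell$ and $K$ be as above, and put $S:=C\cap\Lambda$. The *generators* of $C$ are the primitive lattice vectors on its extreme rays. A linear function is *integral* if it maps $\Lambda$ into $\mathbb Z$, and *primitive* if it maps $\Lambda$ onto $\mathbb Z$. The *index* of $n$ linearly independent lattice vectors is the index of the sublattice they generate. In dimension zero, the volume of a point and the determinant of the lattice are $1$.

A *Hilbert basis* of $C$ is a finite subset of $S$ whose non-negative integer combinations give all of $S$. A nonzero element of $S$ is *irreducible* if it is not a sum of two nonzero elements of $S$. The irreducible vectors form a Hilbert basis, and every Hilbert basis contains them. The tight rows of a TDI system form a Hilbert basis [14, Theorem 22.5]. Hence:

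(1) *In the situation of Theorems 1 and 2, every irreducible vector of $C\cap\mathbb Z^n$ is a row of $A(x_0)$.*

The theorems will follow from the next two statements. Put $N(0,\Delta):=1$.

(2) *Let $\ell$ be integral, and suppose that $\Delta\ge1$ and $\ell(g)\le\Delta$ for all generators $g$. Then there is a $z\in C$ with $\ell(z)+1\le N(n,\Delta)$ such that each point of $z+K$ lies in the cone of a basis of $\Lambda$ consisting of irreducible vectors.*

(3) *For each $n$ there is a $D\ge1$ with the following property. Suppose that $K-K$ contains $n$ linearly independent lattice vectors. Consider the sets of $n$ linearly independent irreducible vectors whose index is at most $D$ and whose members have degree at most $D$. Their cones cover a subset of $K$ of volume at least $\operatorname{vol}(K)/D$.*

We prove (2) in Section 3 and (3) in Section 4. They use two known facts, which we record here.

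(4) *Let $\Gamma$ be a lattice of rank $k\ge1$, and let $J=-J$ be a convex body in its span. Suppose that $\max_J\psi\ge W>0$ for every nonzero linear function $\psi$ that is integral on $\Gamma$. Then $(k^3/W)J$ contains a basis of $\Gamma$.*

Indeed, by John's theorem some Euclidean unit ball lies between $J/\sqrt k$ and $J$. Nonzero dual vectors then have length at least $W/\sqrt k$. Banaszczyk's inequality $\lambda_k(\Gamma)\lambda_1(\Gamma^*)\le k$ for successive minima [3] gives $k$ independent lattice vectors of length at most $k^{3/2}/W$. Finally, a lattice with $k$ independent vectors of length at most $\lambda$ has a basis of vectors of length at most $k\lambda$ [8, Chapter V].

(5) *If $J\subset\mathbb R^d$ is a convex body, $U\subset J$ is compact and $X$ is finite, then*
$$\operatorname{vol}(U+X)\ge4^{-d}\,\frac{\operatorname{vol}U}{\operatorname{vol}J}\,\operatorname{vol}(J+X).$$

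This is a form of Ruzsa's triangle inequality. A point $j+x\in J+X$ belongs to $U+X+z$ for all $z\in j-U\subset J-J$. Integration over $z$ gives
$$\operatorname{vol}(U+X)\operatorname{vol}(J-J)\ge\operatorname{vol}(U)\operatorname{vol}(J+X).$$
Now apply the Rogers–Shephard inequality $\operatorname{vol}(J-J)\le\binom{2d}{d}\operatorname{vol}J$ [13].

## 3. Proof of Theorem 1

Gerards and Sebő extend a lattice basis of a facet by one vector at height one. We keep the idea of height one, but work over a face of any codimension, chosen so that the slice at height one has large lattice width modulo the face. The alternative between large width and a thin direction is also used in [2]. Put
$$W:=4n^4,\qquad \omega:=(W\Delta)^{2^{n-1}}/W.$$

**Lemma.** *Under the assumptions of* (2), *with $n\ge1$, there is a primitive linear function $\varphi$ such that $0\le\varphi(g)\le\omega$ for all generators $g$, and the face $F:=C\cap\ker\varphi$ has the following property. If $\psi$ is integral, vanishes on $F$, and is not a multiple of $\varphi$, then*
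$$\max_g\frac{\psi(g)}{\varphi(g)}-\min_g\frac{\psi(g)}{\varphi(g)}>W,$$
*where $g$ runs over the generators outside $F$.*

**Proof.** Start with the primitive positive multiple $\varphi$ of $\ell$, so that $F=\{0\}$. Let $\mu$ be the largest value of $\varphi$ on a generator. Initially $\mu\le\Delta$.

Suppose that some $\psi$ violates the property, and let $g_0$ attain the minimum. The function
$$\varphi':=\varphi(g_0)\psi-\psi(g_0)\varphi$$
is integral and nonzero, and it vanishes on $F$ and on $g_0$. For a generator $g\notin F$,
$$0\le\varphi'(g)=\varphi(g_0)\varphi(g)\Big(\frac{\psi(g)}{\varphi(g)}-\frac{\psi(g_0)}{\varphi(g_0)}\Big)\le W\mu^2 .$$
Replace $\varphi$ by the primitive positive multiple of $\varphi'$. This increases $\dim F$ and at most squares $W\mu$. Since $\dim F\le n-1$, the process stops after at most $n-1$ steps, and then $W\mu\le(W\Delta)^{2^{n-1}}$. ∎

**Proof of (2).** We use induction on $n$; for $n=0$ take $z=0$. Let $\varphi$ and $F$ be given by the Lemma, and put $f:=\dim F$ and $k:=n-1-f$. A bar denotes the image modulo the linear hull of $F$. Let
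$$R:=\operatorname{conv}\{g/\varphi(g)\mid g\text{ a generator},\ g\notin F\}.$$
Then $R\subset C$, and on $R$ we have $\varphi=1$ and $\ell\le\Delta$. The polytope $\bar R$ has dimension $k$, because it generates the full-dimensional cone $\bar C$.

Let $\Gamma:=\bar\Lambda\cap\ker\varphi$, and suppose first that $k\ge1$. Every nonzero integral function on $\Gamma$ is induced by a function $\psi$ as in the Lemma. Apply (4) to $\bar R-\bar R$. Since $k^3/W\le1/(4k)$, we obtain $r_j,r_j'\in R$ such that the images of
$$d_j:=(r_j-r_j')/(4k)\qquad(j=1,\dots,k)$$
form a basis of $\Gamma$. Put $a:=\frac1{2k}\sum_j(r_j+r_j')$. By convexity,
$$a+\sum_j\beta_jd_j\in R\quad\text{whenever all }|\beta_j|\le2.\tag{6}$$
If $k=0$, let $a$ be any point of $R$.

Choose linearly independent generators $g_1,\dots,g_f$ of $F$, and put $u:=g_1+\dots+g_f$. We claim:

(7) *If $y=(1-\theta)a+\theta r$ with $r\in R$ and $0\le\theta\le\frac12$, then there are irreducible vectors $h_0,\dots,h_k$ whose images form a basis of $\bar\Lambda$ and for which $y+u\in\operatorname{cone}(h_0,\dots,h_k)+F$.*

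Since $\varphi$ is primitive, the points of $\bar\Lambda$ with $\varphi=1$ form a coset of $\Gamma$. Tile the affine hull of this coset by lattice parallelepipeds with edges $\bar d_1,\dots,\bar d_k$. Divide each into unimodular simplices by ordering the coordinates. Let $q_0,\dots,q_k$ be the vertices of a simplex containing $\bar y$. They form a basis of $\bar\Lambda$.

Write $\bar y=\sum_i t_iq_i$ as a convex combination, and write $q_i=\bar y+\sum_j\beta_{ij}\bar d_j$. Then $|\beta_{ij}|\le1$ and $\sum_it_i\beta_{ij}=0$. The points
$$y_i:=y+\sum_j\beta_{ij}d_j$$
belong to $R$, by (6) and $\theta\le\frac12$. They satisfy $\bar y_i=q_i$ and $\sum_i t_iy_i=y$.

Since $q_i\in\bar\Lambda$, there is a lattice point of the form $y_i+\sum_j\alpha_jg_j$ with $0\le\alpha_j\le1$. It lies in $S$, and $\varphi$ takes the value $1$ on it. So in a decomposition of this point into irreducible vectors, exactly one summand $h_i$ lies outside $F$. It follows that $\bar h_i=q_i$ and $y_i+u\in h_i+F$. Multiplying by $t_i$ and summing proves (7).

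Now put $z_0:=\omega a+2\omega u$ and $m:=\ell(z_0)+1$. Then
$$m\le\omega\Delta+2(n-1)\omega\Delta+1\le2n\omega\Delta\le(W\Delta)^{2^n}.$$
Let $z_F$ be the point given by induction for $F$, with the lattice $\Lambda\cap\operatorname{lin}F$. Put $z:=z_0+mz_F$. We have
$$\ell(z)+1=m(\ell(z_F)+1)\le(W\Delta)^{2^n}N(f,\Delta)\le N(n,\Delta).$$

Let $w\in K$ and $s:=\varphi(w)$. Each generator satisfies $\varphi(g)\le\omega\le\omega\ell(g)$, so $0\le s\le\omega$. Also $w\in sr+F$ for some $r\in R$. Apply (7) to $y:=(\omega a+sr)/(\omega+s)$. This gives
$$z_0+w\in(\omega+s)(y+u)+(\omega-s)u+F\subset\operatorname{cone}(h_0,\dots,h_k)+F.$$
Write $z_0+w=w'+v$ with $w'\in\operatorname{cone}(h_0,\dots,h_k)$ and $v\in F$. Then $\ell(v)\le m$. By the choice of $z_F$, the vector $m(z_F+v/m)$ lies in the cone of a basis $B_F$ of $\Lambda\cap\operatorname{lin}F$ consisting of irreducible vectors of $S\cap F$. These are irreducible in $S$, because $F$ is a face. Finally, $B_F\cup\{h_0,\dots,h_k\}$ is a basis of $\Lambda$, and its cone contains $z+w=w'+mz_F+v$. ∎

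**Proof of Theorem 1.** Apply (2) with $\Lambda=\mathbb Z^n$. The set $\frac1N(z+K)$ is contained in $K$. By (1), each of its points has a unimodular optimal basis at $x_0$.

The cone of a unimodular basis with rows $h_1,\dots,h_n$ meets $K$ in a simplex of volume $1/(n!\prod_i\ell(h_i))\le1/n!$. These simplices cover a set of volume $\operatorname{vol}(K)/N^n$, which gives the count. ∎

**Proof of the Corollary.** Apply (2) to the cone over $Q\times\{1\}$, with the last coordinate as $\ell$. Its irreducible vectors are the lattice points of $Q\times\{1\}$. So unimodular simplices cover $(z+Q\times\{1\})/(\ell(z)+1)$, which is a homothetic copy of $Q$ with ratio at least $1/N$. Each simplex has volume $1/d!$. ∎

## 4. Proof of Theorem 2

Without a bound on $\Delta$ the Lemma is not available, and we obtain a substitute for the face $F$ by a limiting argument. Passing to a limit in which a lattice becomes dense along a subspace is a familiar device, see e.g. Lawrence [11].

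**Proof of (3).** The case $n=0$ is trivial. Let $n\ge1$, and let $D_0$ be valid in all smaller dimensions. Suppose that for each $\nu=1,2,\dots$ there is a counterexample $(\Lambda,C,\ell)$ with $D=\nu$.

We omit the index $\nu$, take $\nu$ large, and pass to subsequences freely. The words *fixed* and *bounded*, the symbols $O$ and $\Theta$, and the positive constants $c$ all indicate independence of $\nu$. We shall cover a subset of $K$ of volume at least $c\operatorname{vol}(K)$ by simplicial cones generated by irreducible vectors, with bounded degrees and bounded index. This is a contradiction.

*Step 1: Normalization.* Multiply $\ell$ by a factor at least $1$ so that the $n$th successive minimum of $K-K$ equals $1$. We still have counterexamples. By John's theorem, choose coordinates in which $K-K$ lies between the balls of radii $1$ and $\sqrt n$ about the origin.

We may assume that the Euclidean successive minima of $\Lambda$ converge. Let $k$ be the number of those that tend to zero; then $k<n$. Let $V$ be the span of $k$ independent lattice vectors attaining them. After a rotation, $V$ is fixed. Let $\pi$ be the orthogonal projection onto $V^\perp$.

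The covering radius of $\Lambda\cap V$ in $V$ tends to zero, whereas lattice vectors outside $V$ have length at least $c$. Hence all successive minima of $\pi(\Lambda)$ lie between positive constants. By Mahler's compactness theorem [8, Chapter V], we may assume that $\pi(\Lambda)$ converges to a lattice $\Gamma$. After applying linear maps that tend to the identity, fix $V$ pointwise and preserve $V^\perp$, we may assume that $\pi(\Lambda)=\Gamma$.

Put $\varepsilon:=\det(\Lambda\cap V)$, so that $\det\Lambda=\Theta(\varepsilon)$. For $p\in\Gamma$, a $k$-dimensional ball of fixed positive radius in $\pi^{-1}(p)$ contains $\Theta(1/\varepsilon)$ lattice points.

On $C$, degree and length agree up to bounded factors. By Blaschke's selection theorem, we may assume that $K$ converges to a convex body $K_\infty$ with nonempty interior, and that $\ell\to\ell_\infty$. The cone $C_\infty$ generated by $K_\infty$ is closed and pointed. Every compact subset of $\operatorname{int}C_\infty$ lies in $C$ for large $\nu$.

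Since $K$ contains a ball of fixed radius and $\Lambda$ has bounded covering radius, $S$ contains $n$ independent vectors of bounded length. Decomposing them shows that the irreducible vectors of bounded length span $\mathbb R^n$.

*Step 2: A substitute for the face.* We construct a proper subspace $L$, spanned by lattice vectors and with $\pi(L)$ fixed, that has the following two properties.

(a) There is a family $\mathcal B$ of linear bases of $L$, consisting of irreducible vectors of $S$ of bounded length and having index at most $D_0$ in $\Lambda\cap L$, such that $U:=K\cap\bigcup_{B\in\mathcal B}\operatorname{cone}(B)$ satisfies $\operatorname{vol}_L(U)\ge\operatorname{vol}_L(K\cap L)/D_0$.

(b) There are a fixed $y\in\Gamma\setminus\pi(L)$ and a set $Y$ of at least $c/\varepsilon$ lattice points of bounded length, all in one coset of $V$, such that each $a\in Y$ can be written as $a=h(a)+s(a)$ with $h(a)$ irreducible, $\pi(h(a))=y$ and $s(a)\in S\cap L$.

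Suppose first that $V$ meets $\operatorname{int}C_\infty$. Then $k\ge1$, and $K\cap V$ contains a $k$-dimensional ball of fixed radius. Take $L:=V$. For suitable $\delta\to0$, the induction hypothesis applies to $(\Lambda\cap V,\ C\cap V,\ \ell/\delta)$. The irreducible vectors of $S\cap V$ that it supplies have degree at most $D_0\delta$. Any summand of such a vector in $S$ has length tending to zero, and so lies in $V$. These vectors are therefore irreducible in $S$, which gives (a). For (b), choose an irreducible $h\notin V$ of bounded length. We may assume that $y:=\pi(h)$ is fixed, and we take $Y:=h+(K\cap V\cap\Lambda)$.

Now suppose that $V$ misses $\operatorname{int}C_\infty$. The open convex cone $\Omega:=\pi(\operatorname{int}C_\infty)$ meets $\Gamma$ and does not contain $0$. Put
$$\tau:=\inf\{\ell_\infty(x)\mid x\in\operatorname{int}C_\infty,\ \pi(x)\in\Gamma\}.$$
Fix $\eta>0$ such that all vectors of $S\setminus V$ have degree at least $2\eta$. Fix $p\in\Gamma\cap\Omega$ and a closed $k$-dimensional ball in $\pi^{-1}(p)\cap\operatorname{int}C_\infty$ on which $\ell_\infty<\tau+\eta$. This ball contains at least $c/\varepsilon$ points of $S$.

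Since $p\ne0$, each such point $a$ has an irreducible summand $h(a)\notin V$. The remainder $s(a):=a-h(a)\in S$ has degree at most $\tau-\eta+o(1)$. The vector $\pi(h(a))$ ranges over a fixed finite set. So it equals a fixed $y$ on a set $Y$ of at least $c/\varepsilon$ of these points. Put $q:=p-y$.

A limit point $s_\infty$ of remainders $s(a)$, $a\in Y$, satisfies
$$s_\infty\in C_\infty,\qquad \pi(s_\infty)=q,\qquad \ell_\infty(s_\infty)<\tau.$$
Thus $q$ lies in the closure of $\Omega$. If $q=\pi(x)$ for some $x\in\operatorname{int}C_\infty$, then the points close to $s_\infty$ on the open segment from $s_\infty$ to $x$ would contradict the definition of $\tau$. Hence $q\notin\Omega$. So there is a fixed real linear function $\theta$ on $V^\perp$ that is positive on $\Omega$ and vanishes at $q$. In particular $\theta(y)=\theta(p)>0$.

For fixed $T$ and large $\nu$, we have $\theta\pi\ge0$ on $S\cap TK$. Indeed, $\pi(S\cap TK)$ lies in a fixed finite subset of $\Gamma$, and a point that occurs for infinitely many $\nu$ belongs to $\pi(C_\infty)$.

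Let $L_T$ be the span of $\{s\in S\cap TK\mid\theta\pi(s)=0\}$. These are proper subspaces, and they are nondecreasing in $T$. Hence $L_T=L_{D_0T}$ for one of the values $T=(\tau+1)D_0^j$, $0\le j<n$. Take $L:=L_T$. As $\pi(L)$ is spanned by bounded vectors of $\Gamma$, we may assume that it is fixed. We have $y\notin\pi(L)$, and $s(a)\in L$ for $a\in Y$. This proves (b).

The induction hypothesis applies to $(\Lambda\cap L,\ C\cap L,\ \ell/T)$. It supplies irreducible vectors of $S\cap L$ of degree at most $D_0T$. If one of them is a sum $s'+s''$ in $S$, then $\theta\pi(s')$ and $\theta\pi(s'')$ are non-negative with sum zero. So $s',s''\in L_{D_0T}=L$. These vectors are therefore irreducible in $S$, which proves (a).

*Step 3: Small simplices modulo $L$.* Put $M:=L+V$ and $\Lambda_0:=(\Lambda\cap L)+(\Lambda\cap V)$. The subspace $M=\pi^{-1}(\pi(L))$ is fixed. By (a), the sublattice $\pi(\Lambda\cap L)$ of $\Gamma$ contains bounded vectors that span $\pi(L)$. Hence
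$$\det\Lambda_0=\varepsilon\det\pi(\Lambda\cap L)=\Theta(\varepsilon).$$

Let $\rho$ be the orthogonal projection onto $L^\perp$. Then $\Lambda':=\rho(\Lambda_0)=\rho(\Lambda\cap V)$ is a lattice of rank $r:=\dim M-\dim L$. Put $\alpha:=\det(\Lambda\cap L)$ and $\beta:=\det\Lambda'$. We have $\alpha\beta=\det\Lambda_0=\Theta(\varepsilon)$.

The lattice $\Lambda'$ contains $r$ independent vectors whose lengths tend to zero, so it has a basis with the same property. The set $\rho(Y)$ lies in a coset of $\Lambda'$. Use this basis to identify the coset with $\mathbb Z^r$, and partition it into *blocks* that are translates of $\{1,\dots,m\}^r$. Here $m$ is a fixed integer to be chosen. Call a block *good* if it contains $r+1$ affinely independent points of $\rho(Y)$.

By comparison of volumes, $O(1/(m^r\beta))$ blocks meet $\rho(Y)$. For large $\nu$ the implied constant does not depend on $m$, since the diameters of the blocks tend to zero. Each fibre $Y_u:=Y\cap\rho^{-1}(u)$ has $O(1/\alpha)$ points, because $\Lambda\cap L$ has a bounded fundamental domain by (a).

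If $r\ge1$, a block that is not good contains at most $m^{r-1}$ points of $\rho(Y)$. Such blocks therefore account for $O(1/(m\varepsilon))$ points of $Y$. Choose $m$ so that this is at most half of $Y$. If $r=0$, the only block is good. In both cases, the set $G$ of points of $\rho(Y)$ in good blocks satisfies
$$\sum_{u\in G}|Y_u|\ge c/\varepsilon.\tag{8}$$

*Step 4: The covered volume.* For $u\in\rho(Y)$, put $X_u:=\{h(a)\mid a\in Y_u\}\subset\rho^{-1}(u)$. Let $\Pi$ be the parallelepiped spanned by some member of $\mathcal B$. It contains a fundamental domain of $\Lambda\cap L$. Fix $T'\ge1$ such that $J:=T'(K\cap L)$ contains $s(a)+\Pi$ for all $a\in Y$. For $\frac12\le t\le1$ we have
$$J+tX_u\supset t(J+X_u)\supset t(Y_u+\Pi).$$
So (5) and (a) give
$$\operatorname{vol}_L(U+tX_u)\ge c\,\alpha|Y_u|.\tag{9}$$

For each $u\in G$, choose points $u_1,\dots,u_r$ of $\rho(Y)$ in the block of $u$ such that $u,u_1,\dots,u_r$ are affinely independent. Choose $h_i\in X_{u_i}$. Let $Z_u$ be the set of all points
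$$x+t_0h+\sum_{i=1}^rt_ih_i,\qquad x\in U,\quad h\in X_u,\quad t_i\ge0,\quad \sum_{i=0}^rt_i=1,\quad t_0\ge\tfrac12 .$$
These sets lie in a fixed bounded part of $y+M$.

The simplex $\rho(Z_u)$ has volume at least $\beta/(2^rr!)$, and (9) applies to every fibre of $Z_u$ over it. Distinct blocks have disjoint convex hulls, so no point belongs to more than $m^r$ of the sets $Z_u$. By Fubini's theorem and (8), their union $Z$ satisfies
$$\operatorname{vol}_M(Z)\ge c\,\alpha\beta\sum_{u\in G}|Y_u|\ge c .$$

By Step 1, there are irreducible vectors $f_1,\dots,f_e$ of bounded length such that $y,f_1,\dots,f_e$ form a basis of $\mathbb R^n/M$. We may assume that the $\pi(f_j)$ are fixed. The map
$$(z,t,s_1,\dots,s_e)\mapsto tz+\sum_js_jf_j$$
is injective on $Z\times[1,2]\times[0,1]^e$, and its Jacobian is bounded away from zero. Its image is therefore a bounded set of volume at least $c$. This image is covered by the cones of the linearly independent $n$-element sets
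$$B\cup\{h,h_1,\dots,h_r\}\cup\{f_1,\dots,f_e\}\qquad(B\in\mathcal B,\ u\in G,\ h\in X_u).\tag{10}$$
Shrinking the image by a fixed factor moves it into $K$. So these cones cover a subset of $K$ of volume at least $c\operatorname{vol}(K)$.

All vectors in (10) are irreducible and have bounded degree. It remains to bound the index. The set $B\cup\{h_1-h,\dots,h_r-h\}$ lies in $\Lambda_0$ and has index at most $D_0\,r!\,m^r$ there. So it spans a parallelepiped of volume $O(\varepsilon)$ in $M$. Adjoining the bounded vectors $h,f_1,\dots,f_e$ shows that the determinant of (10) is $O(\varepsilon)=O(\det\Lambda)$. Thus the index is bounded, and we have the required contradiction. ∎

**Proof of Theorem 2.** Rescaling $\ell$ does not change the proportions in question. So we may assume that $K-K$ contains $n$ linearly independent integral vectors. Then (i) follows from (1) and (3).

For (ii), partition the set in (i) into finitely many Jordan measurable pieces $K_B$, where $K_B$ lies in the cone of the rows of a basis $B$ with $|\det B|\le D$. The lattice generated by these rows has
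$$t^n\operatorname{vol}(K_B)/|\det B|+o(t^n)$$
points in $tK_B$. For each such point $w$, the vector $wB^{-1}$ is non-negative and integral. Summing over the pieces gives at least $t^n\operatorname{vol}(K)/D^2-o(t^n)$ vectors with an integral basic optimal dual solution. Since $tK$ contains $t^n\operatorname{vol}(K)+o(t^n)$ integral vectors, (ii) follows. ∎

## References

[1] I. Aliev, M. Henk, M. Hogan, S. Kuhlmann and T. Oertel, "New bounds for the integer Carathéodory rank," arXiv:2211.03150.

[2] G. Averkov, J. Hofscheier and B. Nill, "Generalized flatness constants, spanning lattice polytopes, and the Gromov width," arXiv:1911.03511.

[3] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Mathematische Annalen* 296 (1993) 625–635.

[4] M. Beck, J. Delgado, J. Gubeladze and M. Michałek, "Very ample and Koszul segmental fibrations," *Journal of Algebraic Combinatorics* 42 (2015) 165–182.

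[5] W. Bruns and J. Gubeladze, "Normality and covering properties of affine semigroups," *Journal für die reine und angewandte Mathematik* 510 (1999) 161–178.

[6] W. Bruns and J. Gubeladze, "Unimodular covers of multiples of polytopes," *Documenta Mathematica* 7 (2002) 463–480.

[7] W. Bruns, J. Gubeladze, M. Henk, A. Martin and R. Weismantel, "A counterexample to an integer analogue of Carathéodory's theorem," *Journal für die reine und angewandte Mathematik* 510 (1999) 179–185.

[8] J.W.S. Cassels, *An Introduction to the Geometry of Numbers* (Springer, Berlin, 1959).

[9] A.M.H. Gerards and A. Sebő, "Total dual integrality implies local strong unimodularity," *Mathematical Programming* 38 (1987) 69–73.

[10] J. Gubeladze, "Normal polytopes and ellipsoids," *Electronic Journal of Combinatorics* 28(4) (2021) P4.7.

[11] J. Lawrence, "Finite unions of closed subgroups of the $n$-dimensional torus," in: *Applied Geometry and Discrete Mathematics*, DIMACS Series 4 (American Mathematical Society, 1991) 433–441.

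[12] T. Oertel and N. Wengiel, "Linear bounds for unimodular covers," arXiv:2612.29222.

[13] C.A. Rogers and G.C. Shephard, "The difference body of a convex body," *Archiv der Mathematik* 8 (1957) 220–233.

[14] A. Schrijver, *Theory of Linear and Integer Programming* (Wiley, Chichester, 1986).

[15] A. Sebő, "Hilbert bases, Carathéodory's theorem and combinatorial optimization," in: R. Kannan and W.R. Pulleyblank, eds., *Integer Programming and Combinatorial Optimization* (University of Waterloo Press, 1990) 431–455.
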